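\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathbf{T}}
\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\Conj}{\mathcal{S}^{\sqcap}}
\newcommand{\rank}{\mathit{rank}}
\newcommand{\TB}{\mathit{TBox}}
\newcommand{\AB}{\mathit{ABox}}

\title{On the Minimal Model Semantics of Rational Closure\\
in Description Logics: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Giordano, Gliozzi, Olivetti and Pozzato
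that minimal canonical models characterize the rational closure of a TBox in
$\ALC$ with a typicality operator $\T$. We place the models that witness the
ranks of concepts one above the other, in order of rank, and then reorder the
elements by Pearl's Z-ranking. As in the original paper, models are finite. We
assume that the knowledge base is consistent and has no $\T$ in its ABox, and we
take strict consequences over the models of the whole knowledge base. The
theorem is false if any of these three conditions is dropped. The same
construction proves that the rational closure of the ABox is sound and complete,
after a necessary correction: its classical tests must apply the strict
inclusions to unnamed elements too. The corrected closure is
\textsc{ExpTime}-complete.
\end{abstract}

\section{Introduction}

Ontologies often contain statements that admit exceptions. Mammals normally give
birth to live young, while monotremes are mammals that normally do not. A
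nonmonotonic Description Logic (DL) should accept both statements. It should
also conclude that a nocturnal monotreme normally does not give birth to live
young, since nothing makes being nocturnal relevant.

The \emph{rational closure} of Lehmann and Magidor \cite{LM} draws such
conclusions by sorting formulas into levels of exceptionality. Giordano,
Gliozzi, Olivetti and Pozzato \cite{GGOP13} carried it over to $\ALC$ with an
operator $\T$ that picks out the typical instances of a concept. Their main
theorem says that an inclusion is in the rational closure exactly when it holds
in all \emph{minimal canonical models}. These models realize every consistent
combination of the relevant concepts, and make each element as typical as
possible. A companion result treats assertions about individuals. The proof of
the main theorem is omitted in \cite{GGOP13}, where an induction on ranks is
indicated, and appears in the journal version \cite{GGOP15}.

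The difficulty is that the rank of a concept is witnessed in a model of only a
\emph{part} of the knowledge base, and the part depends on the concept. We
observe that these witnesses, stacked in order of rank, already form a model of
the \emph{whole} knowledge base. Indeed, each defeasible inclusion is decided in
the lowest block that meets its antecedent, and that block is low enough to
satisfy it. The ranking of a minimal canonical model can then be written down
explicitly: it is Pearl's Z-ranking \cite{Pearl}. One construction thus gives the
existence of minimal canonical models, the ranks of concepts in them, and the
countermodels needed for the ABox.

The proof of the main theorem (Theorem~\ref{thm:tbox}) takes about a page and
uses no earlier result. It applies to finite models of consistent knowledge
bases without $\T$ in the ABox, with strict consequence defined from the whole
knowledge base. The statement printed in \cite{GGOP13} does not spell out these
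conditions on the knowledge base, but it fails without each of them
(Example~\ref{ex:tbox}). Section~\ref{sec:abox} derives the results on the ABox.
There the printed construction is neither sound nor complete
(Example~\ref{ex:abox}), and we correct it by keeping the strict inclusions in
its classical tests.

\section{The Operator $\T$ and Minimal Models}

We recall the setting of \cite{GGOP13}. The letters $C,D$ always denote $\ALC$
concepts, so they do not contain $\T$. A knowledge base $K=(\TB,\AB)$ consists of
a finite set of \emph{strict inclusions} $C\sqsubseteq D$ and
\emph{$\T$-inclusions} $\T(C)\sqsubseteq D$, and a finite set of
\emph{assertions} $C(a)$ and $R(a,b)$.

\begin{definition}[Models]
A \emph{model} $\M=\langle\Delta,<,I\rangle$ is an $\ALC$ interpretation
$\langle\Delta,I\rangle$ with a finite nonempty domain, together with a modular
strict order $<$. That is, $<$ is \emph{induced} by some
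$f:\Delta\to\mathbb{N}$, in the sense that $x<y$ iff $f(x)<f(y)$. Different
individuals denote different elements. The set $(\T(C))^I$ of \emph{typical}
instances of $C$ consists of the $<$-minimal elements of $C^I$. Inclusions and
assertions are satisfied as usual. We write $K\models F$ if $F$ holds in every
model of $K$, and call $K$ \emph{consistent} if it has a model.
\end{definition}

The \emph{rank} $k_\M(x)$ of an element is the number of steps in a longest
descending chain from $x$. The function $k_\M$ induces $<$, and $k_\M\le f$
for every $f$ that induces $<$. Functions are always compared pointwise. Put
$k_\M(C)=\min\{k_\M(x):x\in C^I\}$, with $\min\emptyset=\infty$. Then
\begin{equation}\label{eq:truth}
\T(C)\sqsubseteq D\text{ holds in }\M
\quad\text{iff}\quad
k_\M(C)<k_\M(C\sqcap\neg D)\ \text{ or }\ k_\M(C)=\infty .
\end{equation}

\begin{definition}[Minimal models]
A model $\M$ of $K$ is \emph{minimal} if no model $\M'$ of $K$ with the same
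$\Delta$ and $I$ has $k_{\M'}\le k_\M$ and $k_{\M'}\ne k_\M$.
\end{definition}

\section{The Semantic Characterization of Rational Closure}\label{sec:tbox}

\begin{definition}[Ranks of concepts]
A concept $C$ is \emph{exceptional} for a knowledge base $E$ if
$E\models\T(\top)\sqsubseteq\neg C$, that is, if no model of $E$ has an instance
of $C$ of rank $0$. Let $E_0=K$. Let $E_{i+1}$ consist of the strict inclusions
of $K$ and those $\T(C)\sqsubseteq D$ in $E_i$ for which $C$ is exceptional for
$E_i$. Then $\rank(C)$ is the least $i$ such that $C$ is not exceptional for
$E_i$, and is $\infty$ if there is none.
\end{definition}

The sequence $E_0\supseteq E_1\supseteq\cdots$ is constant from the first index
$n$ with $E_n=E_{n+1}$, so finite ranks of concepts are at most $n$. By
definition, for a $\T$-inclusion of $K$,
\begin{equation}\label{eq:member}
\T(C)\sqsubseteq D\text{ belongs to }E_i\quad\text{iff}\quad i\le\rank(C).
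\end{equation}

\begin{definition}[Rational closure of the TBox]\label{def:rc}
The set $\overline{\TB}$ consists of the inclusions $\T(C)\sqsubseteq D$ with
$\rank(C)<\rank(C\sqcap\neg D)$ or $\rank(C)=\infty$, and the strict inclusions
with $K\models C\sqsubseteq D$.
\end{definition}

Fix a query, that is, an inclusion or an assertion $C(a)$. Let $\Sub$ consist of
the $\ALC$ concepts and subconcepts occurring in $K$ or in the query, and their
complements; we identify $\neg\neg C$ with $C$. Let $\Conj$ be the finite set of
conjunctions of subsets of $\Sub$.

\begin{definition}[Canonical models]\label{def:can}
A model of $K$ is \emph{canonical} if it has an instance of every $C\in\Conj$
such that $K\not\models C\sqsubseteq\bot$.\footnote{One may also demand
different instances for different conjunctions. Nothing changes, since
Lemma~\ref{lem:stack} gives each conjunction its own block.}
\end{definition}

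An element $x$ \emph{violates} $\T(C)\sqsubseteq D$ if
$x\in(C\sqcap\neg D)^I$. Following Pearl \cite{Pearl}, define
\[
z(x)=\min\{\,i : x\text{ violates no $\T$-inclusion of }E_i\,\}.
\]
This value depends only on which concepts of $\Sub$ contain $x$, and not on the
order. It is at most $n$ when finite. An element of rank $0$ is typical in every
concept that contains it. Hence
\begin{equation}\label{eq:bottom}
\text{if $x\in C^I$ has rank $0$ in a model of $E_i$, then }
z(x)\le i\text{ and }\rank(C)\le i .
\end{equation}

The first lemma bounds ranks from below. The second supplies the elements that
attain the bound.

\begin{lemma}\label{lem:lower}
In every model $\M$ of $K$ we have $z(x)\le k_\M(x)$ for all $x$, and
$\rank(C)\le k_\M(C)$ for all $C$. In particular, concepts of infinite rank are
empty in $\M$.
\end{lemma}

\begin{proof}
Let $\M_i$ be $\M$ with the order induced by $\max(k_\M,i)$. We claim that
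$\M_i$ satisfies $E_i$. This is clear for $i=0$, and strict inclusions do not
depend on the order. Suppose that $\M_i$ satisfies $E_i$, and let
$\T(C)\sqsubseteq D$ be in $E_{i+1}$. As $C$ is exceptional for $E_i$, we have
$k_\M\ge i+1$ on $C^I$. So $\M_{i+1}$ orders $C^I$ as $\M$ does, and satisfies
the inclusion. This proves the claim. An element with $k_\M(x)=i$ has rank $0$
in $\M_i$, so \eqref{eq:bottom} gives both inequalities.
\end{proof}

\begin{lemma}[Stacking]\label{lem:stack}
Let $\N$ be a model of $E_n\cup\AB$. There is a canonical model of $K$ that
satisfies the same assertions as $\N$, and in which every $C\in\Conj$ of finite
rank has an instance $x$ with $z(x)\le\rank(C)$.
\end{lemma}

\begin{proof}
For each $C\in\Conj$ of finite rank, choose a model $\N_C$ of $E_{\rank(C)}$
with an instance $x_C$ of $C$ of rank $0$. By \eqref{eq:bottom},
$z(x_C)\le\rank(C)$. Give $\N_C$ the label $\rank(C)$ and $\N$ the label $n$, so
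that a model with label $i$ satisfies $E_i$. List these models by nondecreasing
label and form their disjoint union. Keep the order inside each block, put each
block entirely below all later ones, and interpret the individuals in $\N$. The
resulting order is modular.

No role connects different blocks, so every element satisfies the same $\ALC$
concepts as before. Thus the strict inclusions hold, the true assertions are
those of $\N$, and the $x_C$ are the required instances.

Let $\T(C)\sqsubseteq D$ be in $K$, with $C$ nonempty in the union. The typical
instances of $C$ are its typical instances in the first block that meets $C$.
The label $i$ of this block satisfies $i\le\rank(C)$: either $\rank(C)=\infty$,
or $\N_C$ is a block that meets $C$. By \eqref{eq:member} the block satisfies
$\T(C)\sqsubseteq D$, and hence so does the union.

The union is therefore a model of $K$. It is canonical because, by
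Lemma~\ref{lem:lower}, a concept that is nonempty in some model of $K$ has
finite rank.
\end{proof}

\begin{proposition}\label{prop:z}
Let $\M=\langle\Delta,<,I\rangle$ be a canonical model of $K$, and let $\M^z$ be
$\M$ with the order induced by $z$. Then $\M^z$ is the unique minimal model of
$K$ on $\langle\Delta,I\rangle$. Moreover $k_{\M^z}=z$, and
$k_{\M^z}(C)=\rank(C)$ for all $C\in\Conj$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:lower}, $z$ is finite on $\Delta$. Also,
\begin{equation}\label{eq:attain}
\text{every $C\in\Conj$ of finite rank has an instance $y\in\Delta$ with }
z(y)\le\rank(C).
\end{equation}
Indeed, Lemma~\ref{lem:stack} with $\N=\M$ gives such an instance $x$ in some
model of $K$. Since $\M$ is canonical, some $y\in\Delta$ satisfies the same
concepts of $\Sub$ as $x$.

Let $\T(C)\sqsubseteq D$ be in $K$, with $C^I\neq\emptyset$. Then $\rank(C)$ is
finite by Lemma~\ref{lem:lower}. The typical instances of $C$ in $\M^z$ have
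$z\le\rank(C)$ by \eqref{eq:attain}, whereas the elements violating the
inclusion have $z>\rank(C)$ by \eqref{eq:member}. So $\M^z$ is a model of $K$.

By Lemma~\ref{lem:lower}, $k_{\M^z}\le z\le k_{\M'}$ for every model $\M'$ of $K$
on $\langle\Delta,I\rangle$, including $\M^z$ itself. Thus $k_{\M^z}=z$, and
$\M^z$ is the only minimal one. Finally, $k_{\M^z}(C)\le\rank(C)$ by
\eqref{eq:attain}, and Lemma~\ref{lem:lower} gives the reverse inequality.
\end{proof}

\begin{theorem}[cf.\ {\cite[Theorem 3.6]{GGOP13}}]\label{thm:tbox}
Let $K$ be consistent, with no $\T$ in its ABox. Then $K$ has minimal canonical
models. For $C,D\in\Sub$, an inclusion $\T(C)\sqsubseteq D$ or $C\sqsubseteq D$
holds in any given one of them iff it belongs to $\overline{\TB}$. In
particular, an inclusion $F$ belongs to $\overline{\TB}$ iff it holds in all
minimal canonical models for $K$ and the query $F$.
\end{theorem}

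\begin{proof}
For existence, apply Lemma~\ref{lem:stack} to any model of $K$, and then
Proposition~\ref{prop:z}. Now let $\M$ be any minimal canonical model. By the
proposition, $\M=\M^z$, so $k_\M$ agrees with $\rank$ on $C$ and on
$C\sqcap\neg D$. By \eqref{eq:truth}, this settles $\T(C)\sqsubseteq D$. The
inclusion $C\sqsubseteq D$ holds in $\M$ iff $C\sqcap\neg D$ is empty there.
Since $\M$ is canonical, this is equivalent to $K\models C\sqsubseteq D$.
\end{proof}

\begin{example}[The conditions are needed]\label{ex:tbox}
In each case below, some inclusion holds in \emph{all} models of $K$ but is not
in the closure.

(a) \emph{Consistency.} Let $K=(\emptyset,\{\bot(a)\})$. Then
$\T(\top)\sqsubseteq\bot$ holds vacuously. But $E_1=\emptyset$, so
$\rank(\top)=\rank(\top\sqcap\neg\bot)=1$.

(b) \emph{Typicality in the ABox}, which the grammar of \cite{GGOP13} permits.
Let
\[
\TB=\{\T(\top)\sqsubseteq\neg P,\ \T(P)\sqsubseteq G\},\qquad
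\AB=\{\T(A)(a),\ P(a),\ \neg G(a)\}.
\]
The chain $x<y<a$ with $P^I=\{y,a\}$, $G^I=\{y\}$ and $A^I=\{a\}$ is a model. In
every model the typical instances of $P$ lie below $a$, which is minimal in $A$,
so $\T(P)\sqsubseteq\neg A$ holds. But $E_1=\{\T(P)\sqsubseteq G\}$, so
$\rank(P)=\rank(P\sqcap A)=1$.

(c) \emph{Strict consequence.} Where Definitions~\ref{def:rc} and~\ref{def:can}
use $\models$, the paper \cite{GGOP13} writes $\models_{\ALC}$, although $K$ is
not an $\ALC$ knowledge base. If this means that the $\T$-inclusions are
discarded, then $K=\{\T(A)\sqsubseteq\bot\}$ and the query $A\sqsubseteq\bot$
refute the theorem. Our theorem still covers that reading whenever it admits a
canonical model. Such a model shows that the two readings call the same members
of $\Conj$ consistent, so they agree on canonicity and on the query.
\end{example}

\section{Rational Closure of the ABox}\label{sec:abox}

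In this section we use two standard facts about $\ALC$ knowledge bases with
general inclusions and assertions \cite{BHLS}. Every consistent one has a finite
model, and deciding consistency is \textsc{ExpTime}-complete. Unique names affect
neither fact, since an element can be duplicated along with its incoming and
outgoing edges.

The \emph{profile} of a model $\M$ is the function $p_\M(a)=k_\M(a^I)$ on the
individuals of the ABox. As in \cite[Definition 2.11]{GGOP13}, profiles are
minimized too. We call a minimal model of $K$ \emph{ABox-minimal} if no minimal
model of $K$ has a strictly smaller profile in the pointwise order.

Let $\TB^*$ consist of the strict inclusions of $K$ and the inclusions
$C\sqsubseteq\bot$ for $\T(C)\sqsubseteq D$ in $E_n$. These antecedents have
infinite rank, so every model of $K$ satisfies $\TB^*$ by
Lemma~\ref{lem:lower}.

\begin{definition}[Rational closure of the ABox]\label{def:abox}
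A \emph{rank assignment} $\kappa$ maps the individuals of the ABox to
$\{0,\dots,n\}$. Let $\mu^\kappa$ consist of the assertions
$(\neg C\sqcup D)(a)$, for $a$ in the ABox and $C,D\in\Sub$, such that
\begin{itemize}
\item $\T(C)\sqsubseteq D$ is in $\overline{\TB}$ and $\kappa(a)\le\rank(C)$, or
\item $C\sqsubseteq D$ is in $\TB$.
\end{itemize}
Put $K^\kappa=\TB^*\cup\AB\cup\mu^\kappa$, and call $\kappa$ \emph{consistent} if
$K^\kappa$ is consistent in $\ALC$. Then $\overline{\AB}$ is the set of
assertions $C(a)$ such that $K^\kappa\models_{\ALC}C(a)$ for every minimal
consistent $\kappa$.
\end{definition}

This is \cite[Definition 4.1]{GGOP13} with $\TB^*$ added, and with ranks starting
at $0$ as in the examples of that paper.

\begin{lemma}\label{lem:abox}
$K^\kappa\models_{\ALC}C(a)$ iff $C(a)$ holds in every minimal canonical model
$\M$ of $K$ with $p_\M\le\kappa$.
\end{lemma}

\begin{proof}
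We first show that a minimal canonical model $\M$ satisfies $\mu^\kappa$ iff
$p_\M\le\kappa$. Suppose $p_\M\le\kappa$, and let $(\neg C'\sqcup D')(b)$ in
$\mu^\kappa$ come from a $\T$-inclusion; the other assertions clearly hold. If
$b^I$ is in $C'$, it is typical there, because
$p_\M(b)\le\kappa(b)\le\rank(C')=k_\M(C')$. So it is in $D'$ by
Theorem~\ref{thm:tbox}. Conversely, suppose that $\M$ satisfies $\mu^\kappa$. The
$\T$-inclusions of $K$ are in $\overline{\TB}$ by Theorem~\ref{thm:tbox}. So by
\eqref{eq:member}, $b^I$ violates none of those in $E_{\kappa(b)}$, and
$p_\M(b)=z(b^I)\le\kappa(b)$.

Thus every minimal canonical $\M$ with $p_\M\le\kappa$ satisfies $K^\kappa$,
which proves ``only if''. For ``if'', suppose that $K^\kappa\cup\{\neg C(a)\}$
has an $\ALC$ model, and take a finite one. With the empty order, it is a model
of $E_n\cup\AB$. Lemma~\ref{lem:stack} and Proposition~\ref{prop:z} give a
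minimal canonical $\M$ satisfying the same assertions. It falsifies $C(a)$, and
it satisfies $\mu^\kappa$, so $p_\M\le\kappa$.
\end{proof}

\begin{theorem}[Soundness and completeness; cf.\
{\cite[Theorems 4.2, 4.3]{GGOP13}}]\label{thm:abox}
Let $K$ have no $\T$ in its ABox, let $a$ occur in the ABox, and let
$\overline{\AB}$ be as in Definition~\ref{def:abox}. Then
$C(a)\in\overline{\AB}$ iff $C(a)$ holds in all ABox-minimal canonical models of
$K$.
\end{theorem}

\begin{proof}
Let $P$ be the set of profiles of minimal canonical models. Its members are rank
assignments, since $k_\M=z\le n$ in these models. For any model $\N$ of $K$,
Lemma~\ref{lem:stack} and Proposition~\ref{prop:z} show that $P$ contains the
function giving the $z$-values of the individuals in $\N$. This function is at
most $p_\N$ by Lemma~\ref{lem:lower}. So a minimal canonical model is
ABox-minimal iff its profile is minimal in $P$.

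By Lemma~\ref{lem:abox} with $C=\bot$, an assignment $\kappa$ is consistent iff
$p\le\kappa$ for some $p\in P$. Hence the minimal consistent assignments are the
minimal members of $P$. For such a $\kappa$, the condition $p_\M\le\kappa$ in
Lemma~\ref{lem:abox} means $p_\M=\kappa$. Applying that lemma to each of them
gives the theorem.
\end{proof}

If $K$ is consistent, $P$ is finite and nonempty, so ABox-minimal canonical
models exist. Theorem~\ref{thm:tbox} therefore also holds with ``minimal'' read
as ``ABox-minimal''.

\begin{example}[$\TB^*$ is needed]\label{ex:abox}
Let
\[
\TB=\{A\sqcap B\sqsubseteq G,\ \T(H)\sqsubseteq\neg\exists R.G\},\qquad
\AB=\{H(a),\ (\exists R.A)(a),\ (\forall R.B)(a)\}.
\]
Every model of $K$ satisfies the query $(\exists R.G)(a)$. Let $J$ be the
interpretation on $\{a,b\}$ with $R^J=\{(a,b)\}$, $H^J=\{a\}$, $A^J=B^J=\{b\}$
and $G^J=\emptyset$. Form four variants of $J$: in $J_1$, empty $A$; in $J_2$,
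empty $B$; in $J_3$, empty $H$ and add $b$ to $G$; in $J_4$, just add $b$ to $G$.
Take their disjoint union, interpret $a$ in $J_4$, and give that element rank
$1$ and all others rank $0$. This is a model of $K$.

Any two concepts of $\Sub$ true of $a$ in $J$ are both true of its copy in one of
$J_1,J_2,J_3$. Use $J_1$ if neither is $\exists R.A$, use $J_2$ if neither is
$\forall R.B$, and use $J_3$ otherwise. So if $C,D\in\Sub$ and
$a\in(C\sqcap\neg D)^J$, then $\rank(C)=\rank(C\sqcap\neg D)=0$, and
$\T(C)\sqsubseteq D$ is not in $\overline{\TB}$. As also
$a\notin(A\sqcap B)^J$, the interpretation $J$ satisfies $\AB\cup\mu^\kappa$ for
$\kappa(a)=0$.

Without $\TB^*$, this $\kappa$ would be the only minimal consistent assignment.
The closure would then omit $(\exists R.G)(a)$, which fails in $J$. It would even
contain $(\neg\exists R.G)(a)$, since $\mu^\kappa$ contains
$(\neg H\sqcup\neg\exists R.G)(a)$.
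\end{example}

The correction preserves the complexity stated in \cite[Theorem 4.6]{GGOP13}.

\begin{theorem}[Complexity]
For knowledge bases without $\T$ in the ABox, deciding whether
$C(a)\in\overline{\AB}$, in the sense of Definition~\ref{def:abox}, is
\textsc{ExpTime}-complete.
\end{theorem}

\begin{proof}
We decide exceptionality by a form of the tolerance test \cite{Pearl}. Given a
concept $C_0$, put $D_0=C_0$. We claim that $C_0$ is not exceptional for $E_i$
iff there are a list $\T(C_1)\sqsubseteq D_1,\dots,\T(C_m)\sqsubseteq D_m$ of
distinct members of $E_i$, with $m\ge0$, and a finite $\ALC$ model of the
$\T$-free part of $E_i$, in which the antecedents of the unlisted
$\T$-inclusions of $E_i$ are empty and all the concepts
\[
X_j=C_j\sqcap(\neg C_j\sqcup D_j)\sqcap\dots\sqcap(\neg C_m\sqcup D_m)
\qquad(0\le j\le m)
\]
are nonempty.

Given a model $\M$ of $E_i$ with $k_\M(C_0)=0$, list the $\T$-inclusions with
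nonempty antecedent by nondecreasing $k_\M(C_j)$. A typical instance of $C_j$ is
typical in every later $C_l$ that contains it, so it lies in $X_j$. Conversely,
given a list and an interpretation, let $f(x)$ be the largest index of a listed
inclusion that $x$ violates, or $0$ if there is none. For $j\ge1$, elements of
$X_j$ have $f<j$, while violators of the $j$th inclusion have $f\ge j$. So the
order induced by $f$ gives a model of $E_i$, in which the elements of $X_0$ have
rank $0$. This proves the claim.

Nonemptiness of $X_j$ can be expressed by $\top\sqsubseteq\exists U.X_j$, with a
fresh role $U$. If $K$ has $d$ $\T$-inclusions, exceptionality thus reduces to at
most $(d+1)^d$ $\ALC$ consistency tests of polynomial size. As $n\le d+1$,
polynomially many exceptionality tests determine the $E_i$ and the ranks needed
in Definition~\ref{def:abox}. There are exponentially many assignments $\kappa$,
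and each $K^\kappa$ has polynomial size. So we can find the minimal consistent
ones and test $K^\kappa\models_{\ALC}C(a)$ for each in exponential time.

For hardness, let $K$ contain no $\T$. Then $z=0$, so every minimal canonical
model is ABox-minimal. By Lemma~\ref{lem:stack}, Proposition~\ref{prop:z} and
Theorem~\ref{thm:abox}, $C(a)\in\overline{\AB}$ iff $K\models_{\ALC}C(a)$. For
$C=\bot$ this is inconsistency in $\ALC$.
\end{proof}

\section{Conclusions and Related Work}

We have obtained the characterization of rational closure for $\ALC$, under the
conditions of Theorems~\ref{thm:tbox} and~\ref{thm:abox}, from two operations on
models: merging the lowest levels, and stacking. Section~\ref{sec:tbox} uses
nothing about $\ALC$ beyond the Boolean connectives and invariance under disjoint
unions.

The theorems and the framework are due to Giordano, Gliozzi, Olivetti and Pozzato
\cite{GGOP13,GGOP15}, who build on Lehmann and Magidor \cite{LM}. The closest
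proof is that of \cite{GGOP15}, which we describe from memory. It merges the
lowest levels of a model, and Lemma~\ref{lem:lower} is that argument. It then
obtains the equality of ranks by a further induction, which selects a maximal
consistent set of the right rank and modifies a model so as to contradict its
minimality. The existence of minimal canonical models is proved separately. For
completeness over the ABox, \cite{GGOP13} builds yet another model, out of
maximal consistent sets, whose roles must be defined and shown to give concepts
the intended extensions. Here Lemma~\ref{lem:stack} and
Proposition~\ref{prop:z} replace all three arguments. Our contribution is this
use of a single stack sorted by rank, together with the counterexamples.

The other ingredients are known. The function $z$ and the tolerance test come
from Pearl's propositional System~Z \cite{Pearl}. For $\mathcal{SHIQ}$, Giordano
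et al.\ \cite[Section 4]{GGOP14} describe the rank of an element of a minimal
model through the inclusions it violates, recursively in the ranks of that model.
They also treat infinite models, which we do not. Putting one ranked model above
another is the usual ordinal sum of orders.

Disjoint unions are a standard tool in this area. Britz et al.\ \cite{BCMMSV}
give another semantics for the rational closure of a TBox, based on a union of
ranked models of the whole knowledge base. Casini and Straccia \cite{CS26} use
such unions for DL-Lite with ABoxes. Those unions merge their components level by
level, whereas our blocks are placed in sequence and need not satisfy the
knowledge base. Turning inclusions of infinite rank into strict ones, as in
$\TB^*$, is part of the ranking procedure of Britz et al.; see also
\cite[Section 2.2]{CSM}. Finally, Bonatti \cite{Bonatti} shows that rational
closure does not extend to logics whose models are not closed under disjoint
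union, which is the property used in Lemma~\ref{lem:stack}.

\end{document}
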